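# Agnostic $Q$-learning Beyond the $\sqrt d$ Threshold: Subexponential Sample Complexity and Phase Transitions in Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic systems with optimality gap $\rho$ whose optimal $Q$-function is within $\delta$ of a $d$-dimensional linear function. Du, Lee, Mahajan and Wang showed that polynomial sample complexity is possible up to $\delta=\widetilde\Theta(\rho/\sqrt d)$. We ask what learning costs when $\delta$ is a constant fraction of $\rho$, where bandits require $2^{\Omega(d)}$ samples. Suppose the horizon and the number of actions are polynomially bounded, and let $t=\lfloor \rho/(\rho-2\delta)\rfloor$. We prove two results.

1. For every fixed ratio $\delta/\rho<1/2$, an optimal policy can be found with $\exp(\widetilde O(d^{2t/(2t+1)}))$ trajectories. This is $\exp(\widetilde O(d^{2/3}))$ when $\delta<\rho/4$. Together with a new lower bound, it shows that the optimal exponent of $d$ is $1-\Theta(1-2\delta/\rho)$.
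2. If the class is measured by the product $W$ of the Gaussian widths of its parameters and its features, the sample complexity is $\exp(\widetilde\Theta((W/\rho)^{2t/(2t+1)}))$. The exact exponent is therefore a step function of $\delta/\rho$, with jumps at $1/4,1/3,3/8,2/5,\dots$.

## 1 Introduction

Linear features rarely represent the optimal $Q$-function exactly, so it is important to know how the cost of learning grows with the approximation error $\delta$. For deterministic systems with optimality gap $\rho$, Du, Lee, Mahajan and Wang [1] located the end of the polynomial regime. They showed that $\widetilde O(d)$ trajectories suffice when $\delta=\widetilde O(\rho/\sqrt d)$, and that this condition can be relaxed by at most logarithmic factors.

Much less is known above this threshold. Take $\delta=\rho/10$. Trying the greedy policy of every parameter in a fine net costs $(1/\rho)^{O(d)}$ trajectories. With exponentially many actions, $2^{\Omega(d)}$ trajectories are necessary even at horizon one [2]. With two actions, however, the lower bound of [1, Proposition 1.2], which builds on [3], is only $2^{\Omega(\sqrt d)}$.

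This discrepancy looks like an artifact of the construction, since a choice among $2^d$ actions can be replaced by $d$ binary choices. But the replacement creates intermediate states, and the features must approximate their values too. This leads to the following question.

> *With few actions, is the sample complexity exponential in $d$ once the approximation error is a constant fraction of the gap? Does it matter which constant?*

### 1.1 Our Contributions

The sample complexity is subexponential for every fixed ratio below $1/2$, and the ratio determines the exponent. Let $A\ge2$ be the number of actions and $H$ the horizon. In this subsection we fix $\varepsilon=\delta/\rho<1/2$, let constants depend on $\varepsilon$, and set
$$t=\left\lfloor\frac1{1-2\varepsilon}\right\rfloor,\qquad\text{so that}\qquad \frac{t-1}{2t}\le\varepsilon<\frac t{2t+2}.$$

**Theorem 1.1 (Informal).** *For $d$-dimensional linear functions and $\varepsilon>0$, a deterministic algorithm finds an optimal policy using*
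$$\log(2/\rho)\,(AH)^{O(1)}\exp\Big(O\big((d\log d)^{\frac{2t}{2t+1}}(\log AH)^{\frac1{2t+1}}\big)\Big)$$
*trajectories.*

We derive this from a dimension-free result. Let $W$ be the product of the Gaussian widths of the parameter set and the feature set (Section 3.3).

**Theorem 1.2 (Informal).** *In any dimension, a deterministic algorithm finds an optimal policy using*
$$(AH)^{O(1)}\exp\Big(O\big((W/\rho)^{\frac{2t}{2t+1}}(\log AH)^{\frac1{2t+1}}\big)\Big)$$
*trajectories.*

The formal versions are Theorems 5.1 and 4.1. The next result shows that the dependence on $t$ is necessary.

**Proposition 1.3.** *The following bounds hold for every integer $t\ge1$ and every algorithm that finds an optimal policy with probability at least $1/2$.*

1. *Let $\varepsilon\ge\frac{t-1}{2t}$, and let $W/(\rho\log A)$ be sufficiently large. Some class of width product at most $W$, with $A$ actions and $H\le W/\rho$, requires $\exp\big(\Omega((W/\rho)^{\frac{2t}{2t+1}}(\log A)^{\frac1{2t+1}})\big)$ trajectories.*
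2. *Let $\varepsilon>\frac{t-1}{2t}$, and let $d$ be sufficiently large. Some $d$-dimensional linear class, with two actions, $H\le d$ and $\rho=\Omega(d^{-1/2})$, requires $\exp(\Omega(d^{\frac t{t+1}}))$ trajectories.*
3. *Let $\varepsilon\ge1/2$. Then $A^H/2-1$ trajectories are required even for $d=1$.*

By part 1, the exponent in Theorem 1.2 is exact for every $\varepsilon\in[0,1/2)$. For $A=\lceil W/\rho\rceil$, the logarithms of the two bounds agree up to a constant factor. The table shows how the logarithm of the sample complexity grows when $A$, $H$ and $1/\rho$ are polynomially bounded. Logarithmic factors are omitted.

| $\delta/\rho$ | In terms of $W/\rho$ (tight) | In terms of $d$ (lower bound) | In terms of $d$ (upper bound) |
|---|---|---|---|
| $(0,\frac14)$ | $(W/\rho)^{2/3}$ | $d^{1/2}$, from [1] | $d^{2/3}$ |
| $(\frac14,\frac13)$ | $(W/\rho)^{4/5}$ | $d^{2/3}$ | $d^{4/5}$ |
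| $(\frac13,\frac38)$ | $(W/\rho)^{6/7}$ | $d^{3/4}$ | $d^{6/7}$ |
| $(\frac{t-1}{2t},\frac t{2t+2})$ | $(W/\rho)^{2t/(2t+1)}$ | $d^{t/(t+1)}$ | $d^{2t/(2t+1)}$ |

We do not determine the exact exponent of $d$, but we determine its distance from $1$ up to a constant factor. Write $\eta=1-2\varepsilon$. Theorem 1.1, and part 2 with $t=\lceil1/\eta\rceil-1$, place the exponent between $1-\eta$ and $1-\eta/3$.

### 1.2 Organization

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithm for classes of bounded width, and Section 5 extends it to all $d$-dimensional linear classes. Section 6 concludes. The appendices prove the main geometric lemma and Proposition 1.3.

## 2 Related Work

Wen and Van Roy [4] solve deterministic systems in the exact setting by accumulating constraints on a set of candidate $Q$-functions. Our pruning rule is in this spirit. The closest work is [1], whose algorithm, like that of [5], obtains the value of an unfamiliar state-action pair by a recursive call. We keep this idea. The difference is that [1] collects labels until it can predict the optimal action, whereas we collect only enough to keep a search for the optimal action small. This resembles the trade-off between mistakes and abstentions studied by Sayedi, Zadimoghaddam and Blum [6].

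Lattimore, Szepesvári and Weisz [2] and Van Roy and Dong [7] analyze the $\sqrt d$ amplification of approximation error in bandits. The lower bound in [2] is $\exp(\Omega(d\delta^2/\rho^2))$ in our notation, and it uses that many actions. Theorem 1.1 shows that, at a constant ratio below $1/2$, it cannot be reproduced with polynomially many actions and polynomial horizon. The exponential lower bounds for exactly linear $Q^*$ in [8, 9, 10] rely on random rewards or transitions. For sparse linear classes, [11] obtains suboptimality $O(H\delta)$ at a cost that scales with the size of a net of the parameter set.

Our main lemma can be read as a rank bound. A perturbed $N\times N$ identity matrix [12] or triangular matrix [13] has rank $\Omega(\log N)$, and this is tight for constant error. Such bounds use only the $N$ leaves of a search tree and cannot give $N=2^{o(d)}$. We also use the constraints at internal nodes. One step of the proof gives up entropy to gain concentration, a theme of Eldan's measure decompositions [14].

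Our lower bounds use the hidden-leaf system and the nearly orthogonal vectors of [3]. We combine them with the decomposition of a prefix into $t$ intervals, which is standard for range queries [15].

## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and use $|\cdot|$ for the Euclidean norm. Logarithms are natural unless a base is shown. The letter $g$ denotes a standard Gaussian vector.

In an ordered rooted tree, every node counts as lying *below* itself. A node $u$ is *left of* $v$ if neither lies below the other and $u$ comes first in depth-first order. This relation is transitive. If $u$ is left of $v$, then $u$ is left of every node below $v$.

### 3.2 Deterministic Systems and the Optimality Gap

We use the episodic model of [1]. States are arranged in $H$ levels, and every trajectory starts at $s_1$. The transition function $P$ and the reward function $r$ are deterministic and unknown. Actions at level $H$ lead to a terminal state of value $0$, and the total reward of a trajectory lies in $[0,1]$. The agent can return to any state it has seen by replaying a sequence of actions. We count trajectories and do not consider running time.

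Let $Q^*$ and $V^*$ be the optimal value functions. The agent knows a number $\rho\in(0,1]$ such that every pair $(s,a)$ satisfies
$$Q^*(s,a)=V^*(s)\qquad\text{or}\qquad Q^*(s,a)\le V^*(s)-\rho .$$
Finding an optimal policy means finding an action sequence with total reward $V^*(s_1)$.

### 3.3 Function Approximation and Gaussian Width

The agent knows a bounded feature map $\phi$ into a finite-dimensional Euclidean space, a compact parameter set $\Theta$, and a number $\delta\ge0$. We assume that some $\theta^*\in\Theta$ satisfies
$$|\langle\theta^*,\phi(s,a)\rangle-Q^*(s,a)|\le\delta\qquad\text{for all }(s,a).$$
In a *$d$-dimensional linear class*, $\Theta$ is the unit ball of $\mathbb R^d$ and $|\phi(s,a)|\le1$, as in [1].

**Definition 3.1 (Width Product).** The Gaussian width of a bounded set $X$ is $w(X)=\mathbb E\sup_{x\in X}\langle g,x\rangle$, with $w(\emptyset)=0$. A class has *width product at most $W=W_\Theta W_\Phi$* if $w(\Theta)\le W_\Theta$ and the set of all features has width at most $W_\Phi$. The positive numbers $W_\Theta,W_\Phi$ are known to the agent.

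We use two standard facts [16, Chapter 7]. Here $C_0\ge1$ is an absolute constant.

- **(G1)** (Sudakov's inequality.) If $X$ contains $N$ points at pairwise distance at least $\lambda$, then $\log N\le(C_0w(X)/\lambda)^2$. Hence $X$ is covered by at most $\exp((C_0w(X)/\lambda)^2)$ balls of radius $\lambda$, and $\operatorname{diam}X\le2C_0w(X)$.
- **(G2)** A set of $N$ points in a ball of radius $\lambda$ has width at most $\lambda\sqrt{2\log N}$.

## 4 Algorithm for Classes of Bounded Width

Fix an integer $t\ge1$ with $\delta<\frac t{2t+2}\rho$. Define
$$\kappa=\frac{t\rho-(2t+2)\delta}{3t},\qquad m=\rho-2\delta-\kappa,\qquad L=\log(3AH),$$
$$\Gamma=(24C_0)^2\max\Big\{1,\Big(\frac W{\kappa L}\Big)^{\frac2{2t+1}}\Big\},\qquad k=L\Gamma^t,\qquad\lambda_0=\frac{2C_0W_\Phi}{\sqrt k}.$$
Then $0<\kappa\le\rho/3$, and
$$tm=2\delta+2t\kappa,\qquad\quad L\,\Gamma^{t+1/2}\ge(24C_0)^{2t+1}\,W/\kappa. \tag{1}$$

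### 4.1 Algorithm and High-level Intuition

The algorithm keeps a dataset $Y$ of labelled pairs $(s,a,y)$. Let $\Phi_Y$ be the set of their features, and let
$$K=\{\theta\in\Theta:\ |\langle\theta,\phi(s,a)\rangle-y|\le\delta\ \text{ for all }(s,a,y)\in Y\}.$$
A pair is *covered* if its feature is within distance $\lambda_0$ of $\Phi_Y$. The subroutine $\mathsf{Search}(s)$ either solves the problem starting from $s$ or reports an uncovered pair. After a report, the main algorithm moves down and tries to label that pair.

**Algorithm 1 (Main Algorithm).** Set $Y=\emptyset$ and repeat the following *round*.

1. Call $\mathsf{Search}(s_1)$. If it returns an action sequence, output the sequence and stop.
2. While the latest call has reported a pair $(s,a)$, play this pair and call $\mathsf{Search}(P(s,a))$.
3. Let $(s,a)$ be the last reported pair, and let $V$ be the total reward of the sequence returned by the last call. Add $(s,a,r(s,a)+V)$ to $Y$.

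To describe $\mathsf{Search}(s)$, regard the action sequences from $s$ as the nodes of a lexicographically ordered tree. For a non-root node $v$, let $\phi_v$ be the feature of its last state-action pair. Let $b_v$ be the reward collected from $s$ before that pair. Given a target value $z$, set
$$c_v=z-\delta-b_v .$$
The search keeps a set $D$ of discarded nodes. A node $v$ is *admissible* if some $\theta\in K$, called a *witness*, satisfies
$$\langle\theta,\phi_u\rangle\ge c_u\ \text{ for all nonempty prefixes $u$ of $v$},\qquad\langle\theta,\phi_u\rangle\le c_u-m\ \text{ for all }u\in D .$$
The prefixes include $v$ itself. Admissibility can be decided once the parent of $v$ has been played.

**Algorithm 2 ($\mathsf{Search}(s)$).**

1. If $s$ is terminal, return the empty sequence. If some pair $(s,a)$ is uncovered, report it and stop.
2. Let $Z$ be the set of $z\in\kappa\mathbb Z$ such that $z-\delta\le\max_a\langle\theta,\phi(s,a)\rangle\le z+\kappa+\delta$ for some $\theta\in K$.
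3. For each $z\in Z$, set $D=\emptyset$ and expand the root. To *expand* a node, consider its children $v$ in order. If $v$ is admissible when its turn comes:
   - Play $v$, using one trajectory.
   - If the state reached has an uncovered pair, report that pair and stop the whole call.
   - Otherwise expand $v$, and then add $v$ to $D$.
4. Among the played sequences that reach the terminal state, return one with the largest total reward.

The main difficulty is to bound the size of the search tree. Two witnesses disagree by at least $m$ on any node that leads to the first and was discarded before the second. On the other hand, all witnesses agree up to $2\delta$ on $\Phi_Y$. We show that a large tree with bounded branching contains two subtrees whose *average* witnesses are very close. These averages agree up to $2\delta+\kappa$ on every covered pair. For $t=1$ this is less than $m$, a contradiction.

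For larger $t$, we repeat the argument on successively smaller trees, using discarded nodes as additional one-sided labels. Each repetition reduces the possible disagreement by about $m$, and divides the logarithm of the tree size by $\Gamma$. The number of repetitions needed produces the steps in the exponent.

### 4.2 The Analysis

**Theorem 4.1.** *Suppose $\delta<\frac t{2t+2}\rho$ and the class has width product at most $W$. Algorithm 1 finds an optimal policy using at most $(\rho/\kappa)e^{5k}$ trajectories, where*
$$k\le(24C_0)^{2t}\Big(L+(W/\kappa)^{\frac{2t}{2t+1}}L^{\frac1{2t+1}}\Big).$$

*Proof.* The bound on $k$ follows from its definition.

We claim that all labels in $Y$ equal the corresponding values of $Q^*$. If this holds at the start of a round, then $\theta^*\in K$. By Lemma 4.2 below, every sequence returned during the round is optimal, so the new label is exact. The claim follows by induction, and so does the optimality of the output.

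The calls within a round start at strictly increasing levels, so there are at most $H+1$ of them. By Lemma 4.3, a round uses at most
$$2(H+1)(\rho/\kappa)e^{3k}\le(\rho/\kappa)e^{4k}$$
trajectories.

The dataset changes only at the end of a round, so each pair is uncovered when it is added. The features in $Y$ are therefore more than $\lambda_0$ apart, and (G1) gives $|Y|\le e^{k/4}$. Hence there are at most $e^{k/4}+1\le e^k$ rounds. ∎

**Lemma 4.2.** *If $\theta^*\in K$ and $\mathsf{Search}(s)$ reports no pair, then it returns a sequence with total reward $V^*(s)$.*

*Proof.* We may assume that $s$ is not terminal. Let $z=\kappa\lfloor V^*(s)/\kappa\rfloor$. Since $\max_a\langle\theta^*,\phi(s,a)\rangle$ is within $\delta$ of $V^*(s)$, we have $z\in Z$.

Call a node *optimal* if all its actions are optimal. If $v$ ends with the pair $(s',a')$, then $b_v+Q^*(s',a')$ equals $V^*(s)$ when $v$ is optimal and is at most $V^*(s)-\rho$ otherwise. Since $z\le V^*(s)\le z+\kappa$, we get
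$$\langle\theta^*,\phi_v\rangle\ge c_v\ \text{ if $v$ is optimal},\qquad\langle\theta^*,\phi_v\rangle\le c_v-m\ \text{ otherwise.}$$

Let $x^*$ be the leftmost optimal sequence that reaches the terminal state. Every optimal node extends to such a sequence, so no node left of $x^*$ is optimal. When a prefix of $x^*$ is tested, $D$ contains only nodes left of $x^*$. Thus $\theta^*$ is a witness for each prefix, and $x^*$ is played. ∎

**Lemma 4.3.** *If $w(K)\le W_\Theta$ and $w(\Phi_Y)\le W_\Phi$, then $\mathsf{Search}(s)$ uses at most $(\rho/\kappa)e^{3k}$ trajectories.*

The proof rests on a geometric statement about trees.

**Definition 4.1 (Margin Tree).** A margin tree is an ordered rooted tree of depth at most $H$ in which each node has at most $A$ children. Each non-root node $v$ carries a feature $\phi_v$ and a number $c_v$, and each leaf $x$ carries a witness $\theta_x$. They satisfy:

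- **(T1)** $\langle\theta_x,\phi_v\rangle\ge c_v$ whenever $x$ is below $v$.
- **(T2)** $\langle\theta_x,\phi_v\rangle\le c_v-m$ whenever $v$ is left of $x$.

**Lemma 4.4.** *Let $\Psi$ be a finite set with $w(\Psi)\le W_\Phi$. A margin tree has fewer than $e^k$ leaves if the following conditions hold.*

1. *Its witnesses have width at most $W_\Theta$.*
2. *Each of its features is within $\lambda_0$ of $\Psi$.*
3. *$|\langle\theta_x-\theta_{x'},\psi\rangle|\le2\delta$ for all leaves $x,x'$ and all $\psi\in\Psi$.*

Lemma 4.4 is proved in Appendix A.

*Proof of Lemma 4.3.* We may assume that the call passes Step 1.

Fix $z\in Z$ and consider the tree of nodes played for this target. Give each leaf $x$ the witness that admitted it. At that moment, $D$ contained every node of this tree that is left of $x$. So the tree is a margin tree. Its witnesses lie in $K$ and its features are covered, so Lemma 4.4 applies with $\Psi=\Phi_Y$. Hence at most $He^k$ nodes are played for this target.

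It remains to count targets. For $\theta,\theta'\in K$ and a covered pair $(s,a)$, (G1) gives
$$|\langle\theta-\theta',\phi(s,a)\rangle|\le2\delta+2C_0W_\Theta\lambda_0\le2\delta+4C_0^2W.$$
So $Z$ lies in an interval of length $4\delta+\kappa+4C_0^2W$. By (1), $4C_0^2W/\kappa\le k^2$, and therefore
$$|Z|\le2+2\rho/\kappa+k^2\le(\rho/\kappa)e^k.$$
The lemma follows because $H\le e^k$. ∎

## 5 Result for Linear Functions

A $d$-dimensional linear class can have width product of order $d$. Applying Theorem 4.1 directly would put a power of $1/\rho$ in the exponent. However, Lemma 4.3 needs width bounds only for $K$ and $\Phi_Y$. We show that occasional changes of coordinates keep the product of these two widths at $O(\delta d\log d)$.

### 5.1 Algorithm

We use the following theorem of Lewis, Figiel and Tomczak-Jaegermann, and Pisier; see [17, Chapters 2 and 3].

**Fact ($\ell$-position).** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. For a $d\times d$ matrix $S$, let $\ell(S)=(\mathbb E\|Sg\|^2)^{1/2}$. If $T$ maximizes $|\det T|$ subject to $\ell(T)\le1$, then*
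$$\operatorname{tr}(T^{-1}S)\le d\,\ell(S)\ \text{ for all }S,\qquad\quad\mathbb E\|T^{-\top}g\|_*\le C_1d\log(d+1), \tag{2}$$
*where $C_1$ is an absolute constant.*

For a dataset $Y$, define the norm
$$\|\xi\|_Y=\max\Big\{\delta|\xi|,\ \max_{\psi\in\Phi_Y}|\langle\xi,\psi\rangle|\Big\},$$
and let $\ell_Y$ be the corresponding functional on matrices.

We run Algorithm 1 in *epochs*, with $W_\Phi=6$ and $W_\Theta=2C_1\delta d\log(d+1)$. At the start of an epoch, choose $T$ as in the Fact for the current norm $\|\cdot\|_Y$. During the epoch, use the features $T^\top\phi$ and the parameters $T^{-1}\theta$. This preserves inner products and affects only which pairs are covered. When a round ends with $\ell_Y(T)>6$, start a new epoch and keep the dataset.

### 5.2 Analysis

**Theorem 5.1.** *Suppose $0<\delta<\frac t{2t+2}\rho$, and define $k$ using $W=12C_1\delta d\log(d+1)$. For every $d$-dimensional linear class, the algorithm above finds an optimal policy using at most*
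$$\big(1+d\log_2(1/\delta)\big)(\rho/\kappa)e^{5k}$$
*trajectories.*

*Proof.* Correctness follows from Lemma 4.2 as before.

**Cost of an epoch.** Let $Y_0$ be the dataset at the start of the epoch. At the start of each of its rounds,
$$w(T^\top\Phi_Y)\le\mathbb E\|Tg\|_Y\le\ell_Y(T)\le6 .$$
Every $\theta\in K$ satisfies $\|\theta-\theta^*\|_{Y_0}\le2\delta$. Width is invariant under translation, so (2) gives $w(T^{-1}K)\le W_\Theta$. Thus Lemma 4.3 applies, and each round uses at most $(\rho/\kappa)e^{4k}$ trajectories.

Consider the features added during the epoch before its last round. In the current coordinates, they are more than $\lambda_0$ apart and have width at most $6$. By (G1), the epoch has at most $e^{k/4}+1$ rounds. It therefore uses at most $(\rho/\kappa)e^{5k}$ trajectories.

**Number of epochs.** Suppose the epoch ends with dataset $Y$, and the next epoch uses the matrix $T'$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the singular values of $T^{-1}T'$.

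For every orthogonal $U$ we have $\ell_{Y_0}(T'U)\le\ell_Y(T')\le1$. The trace bound in (2) then gives $\sum_i\gamma_i\le d$.

A matrix of operator norm at most one is a convex combination of orthogonal matrices. Consequently
$$6<\ell_Y(T)\le\ell_Y(T')\,\|T'^{-1}T\|_{\rm op}\le1/\gamma_d .$$
Using $\gamma\le e^{\gamma-1}$ for the other singular values, we obtain
$$\frac{|\det T'|}{|\det T|}=\prod_i\gamma_i\le\gamma_d\,e^{1-\gamma_d}<\frac e6<\frac12 .$$

Finally, $\delta|\xi|\le\|\xi\|_Y\le|\xi|$ for every dataset. The upper bound makes $I/\sqrt d$ feasible, and the lower bound forces $\|T\|_F\le1/\delta$. So in every epoch,
$$d^{-d/2}\le|\det T|\le\delta^{-d}d^{-d/2}.$$
There are therefore at most $1+d\log_2(1/\delta)$ epochs. ∎

For a fixed ratio $\delta/\rho$ we have $\kappa=\Theta(\rho)$, so Theorems 4.1 and 5.1 imply Theorems 1.2 and 1.1.

## 6 Conclusion

With few actions, the polynomial regime found in [1] is followed by a subexponential regime that extends to every fixed ratio $\delta/\rho<1/2$. In terms of Gaussian widths, we found the exact exponent throughout this regime, and it has infinitely many jumps. In terms of the dimension, the exponent is $1-\Theta(1-2\delta/\rho)$. Its exact value remains open. For fixed ratios in $(0,1/4)$, it lies between $1/2$ and $2/3$.

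## A Proofs for Section 4

We say that a margin tree has *range* $\Delta$ if it also satisfies:

- **(T3)** $\langle\theta_x,\phi_v\rangle\ge c_v-\Delta$ whenever $v$ is left of $x$.

By (T2), a tree with two or more leaves cannot have range less than $m$. We will reduce the range by repeating the following operation.

Let $S$ be a set of leaves. Choose some nodes, none below another and each having a leaf of $S$ below it. Keep only these nodes and their ancestors. Give each new leaf $y$ a witness $\theta_y$ that is a convex combination of the witnesses of the leaves of $S$ below $y$. We call the result a *contraction supported on $S$*. It is again a margin tree, because (T1) and (T2) are preserved under these convex combinations.

**Lemma A.1.** *Suppose a margin tree has $N$ leaves, and its non-root nodes are partitioned into $M$ cells. There is a set $S$ of at least $N/(3MH)$ leaves with the following property. If some but not all leaves of $S$ lie below $v$, then the cell of $v$ contains a node left of $v$.*

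*Proof.* Call $v$ exceptional if its cell contains no node left of $v$. The exceptional nodes of one cell lie on a single path from the root, so there are at most $MH$ exceptional nodes.

The leaves below any node form an interval in the left-to-right order. The endpoints of the intervals of exceptional nodes cut the leaves into at most $2MH+1\le3MH$ pieces. Let $S$ be the largest piece. Each exceptional node has either all or none of $S$ below it. ∎

**Lemma A.2.** *Let $\sigma>0$, and let $S$ be a set of at least $e^n$ leaves of a margin tree whose witnesses have width at most $\sigma n$. Suppose $L\le p\le n/4$. There is a contraction supported on $S$ with at least $e^p$ leaves, whose witnesses have diameter at most $12C_0\sigma\sqrt p$ and width at most $12C_0\sigma p$.*

*Proof.* We first construct a sub-Gaussian measure on $S$ with small atoms. Let $\tau^2=8C_0^2\sigma^2$ and
$$G(\theta)=\sum_{x\in S}\exp\Big(-\frac{|\theta_x-\theta|^2}{2\tau^2}\Big).$$
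By (G1), the witnesses of $S$ are covered by at most $e^{n/4}$ balls of radius $2C_0\sigma\sqrt n$. One ball contains the witnesses of at least $e^{3n/4}$ leaves. At its center, each of them contributes at least $e^{-n/4}$ to $G$. Hence a maximizer $\hat\theta$ of $G$ satisfies $G(\hat\theta)\ge e^{n/2}$.

Define a probability measure on $S$ by
$$\mu(x)=\frac1{G(\hat\theta)}\exp\Big(-\frac{|\theta_x-\hat\theta|^2}{2\tau^2}\Big).$$
Every atom has mass at most $e^{-n/2}\le e^{-2p}$. Expanding the inequality $G(\hat\theta+\tau^2\xi)\le G(\hat\theta)$ gives
$$\mathbb E_{x\sim\mu}\exp\langle\xi,\theta_x-\hat\theta\rangle\le\exp(\tau^2|\xi|^2/2)\qquad\text{for all }\xi. \tag{3}$$

Next we choose the new leaves. Call a node *heavy* if the leaves below it have total mass greater than $e^{-2p}$. The root is heavy and no leaf is. Let $N'$ be the number of heavy nodes with no heavy child. None of these lies below another, and each has depth at most $H-1$. So there are at most $N'H$ heavy nodes in total.

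Every leaf lies below a non-heavy child of a heavy node. Summing masses gives $1\le N'HAe^{-2p}$. Since $p\ge L$, it follows that $N'\ge e^p$. Choose exactly $\lceil e^p\rceil$ of these $N'$ nodes. For each chosen node $y$, let
$$\theta_y=\mathbb E_\mu[\theta_x\mid x\text{ is below }y].$$

By Jensen's inequality and (3),
$$e^{-2p}\exp\langle\xi,\theta_y-\hat\theta\rangle\le\exp(\tau^2|\xi|^2/2).$$
Taking $\xi=(\theta_y-\hat\theta)/\tau^2$ gives $|\theta_y-\hat\theta|\le2\tau\sqrt p\le6C_0\sigma\sqrt p$. This proves the diameter bound. The width bound follows from (G2), because $\log\lceil e^p\rceil\le2p$. ∎

*Proof of Lemma 4.4.* Suppose the given tree $\mathcal T_0$ has at least $e^k$ leaves. For $0\le j\le t$, set
$$k_j=\frac k{\Gamma^j},\qquad\sigma_j=\frac{(24C_0)^jW_\Theta}k,\qquad\lambda_j=\frac{2C_0W_\Phi}{\sqrt{k_j}},\qquad\Delta_j=2\delta+j\kappa-(j-1)m .$$
We construct successive contractions $\mathcal T_1,\dots,\mathcal T_t$ with the following properties.

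**Induction Hypothesis.**

1. $\mathcal T_j$ has at least $e^{k_j}$ leaves, and its witnesses have width at most $\sigma_jk_j$.
2. If $j\ge1$, then $\mathcal T_j$ has range $\Delta_j$.

Both hold for $j=0$. Assume they hold for some $j<t$. Note that $k_{j+1}\ge L$ and $k_j=\Gamma k_{j+1}\ge8k_{j+1}$.

**Induction Hypothesis 1.** By (G1), $\Psi$ is covered by at most $e^{k_j/4}$ balls of radius $\lambda_j$. Every feature is within $\lambda_0\le\lambda_j$ of $\Psi$. So the non-root nodes of $\mathcal T_j$ can be partitioned into at most $e^{k_j/4}$ cells, such that features in one cell are at most $4\lambda_j$ apart.

Lemma A.1 gives a set $S$ with
$$|S|\ge e^{3k_j/4}/(3H)\ge e^{k_j/2}.$$
Apply Lemma A.2 to $S$ with $n=k_j/2$, $\sigma=2\sigma_j$ and $p=k_{j+1}$, and call the result $\mathcal T_{j+1}$. It satisfies Hypothesis 1, and its witnesses have diameter at most $\sigma_{j+1}\sqrt{k_{j+1}}$.

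**Induction Hypothesis 2.** Let $y,y'$ be leaves of $\mathcal T_{j+1}$, and let $|\xi|\le4\lambda_j$. The diameter bound and (1) give
$$|\langle\theta_y-\theta_{y'},\xi\rangle|\le4\lambda_j\sigma_{j+1}\sqrt{k_{j+1}}\le\frac{8C_0(24C_0)^t\,W}{L\,\Gamma^{t+1/2}}\le\kappa. \tag{4}$$

Now let $v$ be a node of $\mathcal T_{j+1}$ that is left of a leaf $y'$, and let $y$ be a leaf of $\mathcal T_{j+1}$ below $v$. Since $\langle\theta_y,\phi_v\rangle\ge c_v$, it suffices to prove
$$\langle\theta_y-\theta_{y'},\phi_v\rangle\le\Delta_{j+1}. \tag{5}$$

**Case 1: $j=0$.** Choose $\psi\in\Psi$ within $\lambda_0$ of $\phi_v$. Condition 3 of the lemma passes to convex combinations, so $\langle\theta_y-\theta_{y'},\psi\rangle\le2\delta$. By (4) with $\xi=\phi_v-\psi$, the left side of (5) is at most $2\delta+\kappa=\Delta_1$.

**Case 2: $j\ge1$.** Both $y$ and $y'$ have leaves of $S$ below them in $\mathcal T_j$. So some but not all of $S$ lies below $v$. By Lemma A.1, $\mathcal T_j$ has a node $u$ left of $v$ with $|\phi_v-\phi_u|\le4\lambda_j$.

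The node $u$ is left of every leaf of $\mathcal T_j$ below $y$ or $y'$. Averaging (T2) below $y$ and (T3) below $y'$ gives
$$\langle\theta_y,\phi_u\rangle\le c_u-m,\qquad\langle\theta_{y'},\phi_u\rangle\ge c_u-\Delta_j .$$
By (4) with $\xi=\phi_v-\phi_u$, the left side of (5) is at most $\Delta_j-m+\kappa=\Delta_{j+1}$.

This completes the induction. The tree $\mathcal T_t$ has at least $e^L>2$ leaves. By (1), it has range $\Delta_t=m-t\kappa<m$, which is impossible. ∎

## B Proof of Proposition 1.3

**The systems.** The states are the strings over $[A]$ of length less than $H$, and an action appends a letter. We identify state-action pairs with nonempty strings $v$ of length at most $H$. A hidden string $x\in[A]^H$ receives reward $\rho$ at its last step, and all other rewards are zero. Thus
$$Q^*(v)=\rho\cdot\mathbf 1[v\text{ is a prefix of }x],$$
and the optimality gap is $\rho$. The features below do not depend on $x$.

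Consider an algorithm that uses at most $N$ trajectories, and fix its random bits. When all observed rewards are zero, it plays at most $N$ strings and outputs one more. It fails for every $x$ outside this list. For uniformly random $x$, success with probability $1/2$ therefore requires
$$N\ge A^H/2-1. \tag{6}$$
The constant function $\rho/2$ approximates every $Q^*$ with error $\rho/2$. This proves part 3.

**Approximating the prefix test.** Let $H=B^t$ for an integer $B\ge2$. For $h\in[H]$, put $h_i=B^i\lfloor h/B^i\rfloor$ for $0\le i<t$, and put $h_t=0$. The integer intervals
$$I_i(h)=(h_i,h_{i-1}],\qquad i\in[t],$$
partition $[h]$, and some may be empty.

Let $\mathcal I_i$ be the family of nonempty intervals of the form $I_i(h)$. Each has length at most $B^i$. Each is determined by its right endpoint, which is a multiple of $B^{i-1}$. Hence $|\mathcal I_i|\le H/B^{i-1}$.

For $v$ of length $h$, let $J(v,x)$ be the number of $i\in[t]$ such that $v$ and $x$ agree on $I_i(h)$. Empty intervals count as agreements. Then $J(v,x)=t$ if $v$ is a prefix of $x$, and $0\le J(v,x)\le t-1$ otherwise. Therefore
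$$f_x(v)=\rho\Big(\frac{J(v,x)}t-\frac{t-1}{2t}\Big)\qquad\text{satisfies}\qquad|f_x(v)-Q^*(v)|\le\frac{t-1}{2t}\rho. \tag{7}$$

Take orthonormal vectors $e_0$ and $e_{i,I,u}$, where $i\in[t]$, $I\in\mathcal I_i$ and $u\in[A]^I$. Let $E(h)\le t-1$ be the number of empty intervals among the $I_i(h)$. Define
$$\theta_x=e_0+\sum_{i=1}^tB^{\frac{i-1}2}\sum_{I\in\mathcal I_i}e_{i,I,x|_I},$$
$$\phi(v)=\rho\Big(\frac{E(h)}t-\frac{t-1}{2t}\Big)e_0+\frac\rho t\sum_{i:\,I_i(h)\ne\emptyset}B^{-\frac{i-1}2}\,e_{i,I_i(h),v|_{I_i(h)}} .$$
Then $\langle\theta_x,\phi(v)\rangle=f_x(v)$. Moreover, $|\theta_x-e_0|^2\le tH$ and $|\phi(v)|^2\le2\rho^2$.

**Proof of part 1.** Let $\Theta=\{\theta_x:x\in[A]^H\}$. By (G2),
$$w(\Theta)\le H\sqrt{2t\log A}.$$

The $i$-th summand of $\phi(v)$ has norm at most $(\rho/t)B^{-(i-1)/2}$. As $v$ varies, it takes at most $HA^{B^i}$ values, counting zero when the interval is empty. Since $\log(HA^{B^i})\le2tB^i\log A$, (G2) bounds its width by $2\rho\sqrt{B\log A/t}$. The $e_0$ component has width at most $\rho/2$. Width is subadditive, so the feature set has width at most $3\rho\sqrt{tB\log A}$.

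The width product is therefore at most $5t\rho B^{t+1/2}\log A$. Choose
$$B=\Big\lfloor\Big(\frac W{5t\rho\log A}\Big)^{\frac2{2t+1}}\Big\rfloor .$$
Then the width product is at most $W$, and $H=B^t\le W/\rho$. By (7), the approximation error is at most $\varepsilon\rho$. By (6),
$$\log N=\Omega(B^t\log A)=\Omega\Big((W/\rho)^{\frac{2t}{2t+1}}(\log A)^{\frac1{2t+1}}\Big).$$

**Proof of part 2.** Let $A=2$ and $\zeta=\min\{1,\varepsilon-\frac{t-1}{2t}\}>0$. For every $M\ge2$, there are $M$ unit vectors in dimension $\lceil4\zeta^{-2}\log M\rceil$ whose pairwise inner products have absolute value at most $\zeta$. This follows by applying Hoeffding's inequality and a union bound to normalized random sign vectors.

For each pair $(i,I)$, replace the vectors $e_{i,I,u}$ by such a family. Keep different pairs $(i,I)$ in mutually orthogonal subspaces, all orthogonal to $e_0$. The norms of $\theta_x$ and $\phi(v)$ do not change, and their inner product changes by at most $\zeta\rho$. By (7), the approximation error is at most $\varepsilon\rho$. The total dimension is at most
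$$1+\sum_{i=1}^t\frac H{B^{i-1}}\big\lceil4\zeta^{-2}B^i\log2\big\rceil\le6t\zeta^{-2}B^{t+1}.$$

Choose $B=\lfloor(\zeta^2d/(6t))^{1/(t+1)}\rfloor$, so that the dimension and the horizon are both at most $d$. Set $\rho=(2(1+tH))^{-1/2}$. Divide the parameters by $\sqrt{1+tH}$ and multiply the features by the same factor. All of them now lie in the unit ball, and (6) gives
$$\log N=\Omega(B^t)=\Omega\big(d^{\frac t{t+1}}\big).\qquad∎$$
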